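# Strong Convergence without Memory for Monotone Variational Inequalities in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard ways of forcing strong convergence for monotone problems refer at every step to an anchor, usually the initial iterate. We show that no anchor needs to be kept. For solvable variational inequalities with a continuous monotone operator defined on a whole Hilbert space, we construct an iteration $z^{k+1}=\Phi(z^k)$, commuting with rigid motions, such that the projections of the iterates onto the feasible set converge strongly to a solution from any starting point. Each step uses a finite, though not uniformly bounded, number of operator evaluations and projections. For Lipschitz operators the total is of optimal order in the accuracy, up to a logarithm. The same idea gives a strongly convergent memoryless proximal method for any maximal monotone operator with a zero. We also prove that no memoryless direct method always reaches the solution closest to the initial iterate.

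**Keywords:** Monotone variational inequalities, Korpelevich's method, Proximal point method, Strong convergence, Memoryless methods, Levenberg–Marquardt flow.

**Mathematics Subject Classification:** 47H05, 47J25, 65K15, 90C33.

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $C\subset\mathcal H$ is nonempty, closed and convex. Given a monotone operator $T:\mathcal H\to\mathcal H$, the problem VIP$(T,C)$ asks for $x^*\in C$ such that
$$\langle T(x^*),x-x^*\rangle\ge0\qquad\forall\,x\in C.$$
We write $S(T,C)$ for the set of such points and $P_C$ for the projection onto $C$.

The basic direct method for this problem is Korpelevich's [16]:
$$y^k=P_C(x^k-\beta T(x^k)),\qquad x^{k+1}=P_C(x^k-\beta T(y^k)).$$
Like the proximal point method [20], it applies one fixed map over and over, and its general convergence theorem gives only weak convergence. Strong convergence has been disproved for a long list of classical schemes: firmly nonexpansive iterations [10], the gradient flow [3], the proximal point method [11] and alternating projections [14]. Recent counterexamples concern Cesàro means of alternating projections [6], the Douglas–Rachford method for normal cones [9] and FISTA [23].

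The usual remedies are regularization [8], Halpern's iteration [12] and the hybrid projection technique [4, 13, 21]. Bello Cruz and Iusem [7] applied the last one to Korpelevich's method. Their iteration ends with
$$x^{k+1}=P_{H_k\cap W_k\cap C}(x^0),$$
where $H_k$ and $W_k$ are half-spaces containing $S(T,C)$. For $T$ uniformly continuous on bounded sets, they proved two properties: the convergence is strong, and the limit is the solution closest to $x^0$. The fastest known methods for reducing the residual, such as [22], also use the initial iterate at every step.

All these remedies keep a distinguished point, the anchor, for the whole run. Is this unavoidable, or can a method as forgetful as Korpelevich's converge strongly? The following definition makes the question precise.

**Definition 1.** *A memoryless method assigns to each problem a map $\Phi:\mathcal H\to\mathcal H$ and iterates $z^{k+1}=\Phi(z^k)$. For VIP$(T,C)$, its approximate solutions are $x^k=P_C(z^k)$. The method is:*

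*i) direct if $\Phi(z)$ is computed from $z$ by a deterministic procedure which sees the problem only through finitely many evaluations of $T$ and $P_C$,*

*ii) invariant if, for every rigid motion $U(x)=Qx+b$ with $Q$ orthogonal, the map assigned to VIP$(QTU^{-1},U(C))$ is $U\Phi U^{-1}$.*

A memoryless method has no access to $z^0$, to earlier iterates, or to the counter $k$. Invariance prevents it from using the origin, or any other point chosen in advance, as an anchor.

Our main result (Theorem 3) is that **there is an invariant, memoryless, direct method which converges strongly whenever $T$ is monotone and continuous on $\mathcal H$ and $S(T,C)\ne\emptyset$.** To our knowledge, no such method was known, even for Lipschitz gradients without constraints.

The idea is easiest to see for $C=\mathcal H$, with an implicit step. Fix any $R>0$ and define $x^{k+1}$ by
$$x^{k+1}+2\lambda_kT(x^{k+1})=x^k+\lambda_kT(x^k),\qquad\lambda_k=\frac{R}{\|T(x^k)\|}.\tag{1}$$
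This is a proximal step from the point $a^k=x^k+\lambda_kT(x^k)$, which lies at distance $R$ behind $x^k$ and is rebuilt from $x^k$ alone. It turns out that $\{a^k\}$ is Fejér monotone with respect to the $R$-neighborhood of the solution set. That neighborhood has interior points, so $\{a^k\}$ has finite length. Its limit then serves as an anchor, although it was never chosen or stored.

Section 3 develops this argument for maximal monotone operators with a zero. It also gives strong convergence of a Levenberg–Marquardt flow for smooth monotone equations. Section 4 replaces the implicit step by finitely many extragradient steps. For Lipschitz $T$, the resulting method reaches a residual $\varepsilon$ with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ evaluations.

Section 5 shows what cannot be done without memory. No memoryless direct method always converges to the closest solution, so the two properties established in [7] are different in nature. Also, no invariant one handles all point-to-set operators given by an oracle.

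Two features of our direct method should be kept in mind. In the constrained case, the vector passed to the next iteration is $z^k$, and not its projection. Moreover, the inner loop is finite, but its length may grow as the residual decreases. We do not know whether a fixed number of evaluations per iteration can suffice.

Several ingredients are known. Strong convergence of Fejér sequences relative to a set with interior is classical [5, Chapter 5], and the limit of resolvents in Lemma 1(iv) goes back to [8]. The variable $x+\lambda T(x)$ was used by Attouch and Svaiter [2] to prove weak convergence of regularized Newton flows; see [1] for closed-loop versions. Regularizing Newton's method by the norm of the residual appears in [17]. We also use Robinson's normal map [18] and a stepsize search of Khobotov's type [15]. The new point is that keeping $a^k$ at a fixed distance from $x^k$ turns the first two facts into a strongly convergent autonomous iteration.

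## 2 Preliminary results

Let $A:\mathcal H\to\mathcal P(\mathcal H)$ be maximal monotone, with graph $G(A)$. Put $S=A^{-1}(0)$, which is closed and convex, and $J_\lambda=(I+\lambda A)^{-1}$. Thus $y=J_\lambda(y+\lambda v)$ for all $(y,v)\in G(A)$.

**Lemma 1.** *Let $a\in\mathcal H$ and $0<\lambda\le\mu$.*

*i) $J_\lambda$ and $I-J_\lambda$ are nonexpansive maps defined on all of $\mathcal H$, and $J_\lambda(a)$ is jointly continuous in $(\lambda,a)$.*

*ii) If $(y,v)\in G(A)$ and $x^*\in S$, then $\|y-x^*\|^2+\lambda^2\|v\|^2\le\|y+\lambda v-x^*\|^2$.*

*iii) $\|a-J_\lambda(a)\|\le\|a-J_\mu(a)\|\le\frac\mu\lambda\|a-J_\lambda(a)\|$.*

*iv) If $S\neq\emptyset$, $a^k\to a$ strongly and $\lambda_k\to\infty$, then $J_{\lambda_k}(a^k)\to P_S(a)$ strongly.*

*Proof.* i) See [5, Chapter 23].

ii) Expand the right-hand side and use $\langle v,y-x^*\rangle\ge0$.

iii) Let $g=a-J_\lambda(a)$ and $h=a-J_\mu(a)$. By monotonicity and the Cauchy–Schwarz inequality,
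$$0\le\Big\langle\frac g\lambda-\frac h\mu,\,h-g\Big\rangle\le\Big(\frac{\|g\|}\lambda-\frac{\|h\|}\mu\Big)\big(\|h\|-\|g\|\big).$$
Hence $\|h\|$ lies between $\|g\|$ and $\mu\|g\|/\lambda$.

iv) By (i), we may assume $a^k=a$. Let $y^k=J_{\lambda_k}(a)$ and $x^*=P_S(a)$. By (ii),
$$\|y^k-x^*\|^2\le\|a-x^*\|^2-\|a-y^k\|^2.$$
So $\{y^k\}$ is bounded, and $(a-y^k)/\lambda_k\in A(y^k)$ tends to $0$. By maximality, all weak cluster points of $\{y^k\}$ belong to $S$. Therefore $\liminf_k\|a-y^k\|\ge\|a-x^*\|$, and the displayed inequality gives $y^k\to x^*$. □

We denote by $N_C(y)$ the normal cone to $C$ at $y$, which is empty when $y\notin C$.

**Lemma 2.** *i) $y=P_C(w)$ if and only if $w-y\in N_C(y)$.*

*ii) If $T:\mathcal H\to\mathcal H$ is monotone and continuous, then $T+N_C$ is maximal monotone, and its set of zeros is $S(T,C)$.*

*iii) $\|p-P_C(p-\gamma d)\|\ge\gamma\|p-P_C(p-d)\|$ for all $p,d\in\mathcal H$ and $\gamma\in(0,1]$.*

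*Proof.* Item (i) is the usual characterization of the projection, and (ii) is proved in [19]. Item (iii) is Lemma 1(iii) for $A=d+N_C$. □

## 3 A proximal method with strong convergence and no memory

In this section, $A$ is maximal monotone and $S=A^{-1}(0)\ne\emptyset$. We allow errors and variable stepsizes, because Section 4 needs both. Fix a parameter $R>0$.

**Algorithm P**

**Initialization step.** Choose $(x^0,u^0)\in G(A)$.

**Iterative step.** If $u^k=0$, stop. Otherwise set
$$\lambda_k:=\frac R{\|u^k\|},\qquad a^k:=x^k+\lambda_ku^k.\tag{2}$$
Choose $\mu_k\ge2\lambda_k$ and find $(x^{k+1},u^{k+1})\in G(A)$ such that
$$x^{k+1}+\mu_ku^{k+1}=a^k+e^k,\qquad\|e^k\|<R.\tag{3}$$

Iteration (1) is the case $A=T$, $\mu_k=2\lambda_k$, $e^k=0$.

### 3.1 Convergence analysis of Algorithm P

If $u^0=0$ then $x^0\in S$, so we assume $u^0\ne0$. Define
$$n^k:=\frac{u^k}{\|u^k\|},\qquad\rho_k:=\mu_k\|u^{k+1}\|,\qquad t_k:=\max\{\rho_k-R,0\}.$$
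Then $a^k=x^k+Rn^k$. The next proposition contains the key estimate.

**Proposition 1.** *For all $k$ we have $u^{k+1}\neq0$ and*
$$\|a^{k+1}-a^k\|\le t_k+2\|e^k\|.\tag{4}$$
*Moreover, for all $x^*\in S$,*
$$\|a^{k+1}-x^*\|^2+2Rt_k\le\big(\|a^k-x^*\|+2\|e^k\|\big)^2.\tag{5}$$

*Proof.* By (2) and (3), $x^k=J_{\lambda_k}(a^k)$ and $x^{k+1}=J_{\mu_k}(a^k+e^k)$. Therefore
$$\rho_k=\|(I-J_{\mu_k})(a^k+e^k)\|\ge\|(I-J_{\mu_k})(a^k)\|-\|e^k\|\ge R-\|e^k\|>0,\tag{6}$$
where the first inequality comes from Lemma 1(i) and the second from Lemma 1(iii). In particular $u^{k+1}\ne0$, and (3) yields
$$a^{k+1}=a^k+e^k-(\rho_k-R)\,n^{k+1}.$$
Let $b^k:=a^{k+1}+t_kn^{k+1}$. Then
$$b^k=a^k+e^k+\max\{R-\rho_k,0\}\,n^{k+1},$$
so $\|b^k-a^k\|\le2\|e^k\|$ by (6). This proves (4).

By monotonicity,
$$\langle n^{k+1},a^{k+1}-x^*\rangle=\langle n^{k+1},x^{k+1}-x^*\rangle+R\ge R.$$
Expanding the square, we get $\|b^k-x^*\|^2\ge\|a^{k+1}-x^*\|^2+2Rt_k$. Together with $\|b^k-a^k\|\le2\|e^k\|$, this gives (5). □

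The term $2Rt_k$ in (5) is linear in the step $t_k$. The usual Fejér inequality only provides $t_k^2$, and this difference is the source of strong convergence.

**Theorem 1.** *Assume that $S\ne\emptyset$ and $\sum_k\|e^k\|<\infty$. Then:*

*i) $\{a^k\}$ has finite length, and $\|u^k\|=O(2^{-k})$,*

*ii) $\{x^k\}$ converges strongly to $P_S(\bar a)$, where $\bar a=\lim_ka^k$,*

*iii) for all $x^*\in S$ and $l\ge k$,*
$$\|x^l-x^*\|^2\le s^2+2Rs,\qquad\text{where}\quad s=\|x^k-x^*\|+2\sum_{j\ge k}\|e^j\|.$$

*Proof.* Fix $x^*\in S$. Put $d_k=\|a^k-x^*\|$, $E=\sum_k\|e^k\|$ and $M=d_0+2E$. By (5),
$$d_{k+1}\le d_k+2\|e^k\|\le M.\tag{7}$$

i) From (5) and (7), $2Rt_k\le d_k^2-d_{k+1}^2+4M\|e^k\|$. Hence $\sum_kt_k<\infty$, and (4) shows that $\{a^k\}$ has finite length. Also,
$$\|u^{k+1}\|=\frac{\rho_k}{\mu_k}\le\frac{R+t_k}{2\lambda_k}=\frac12\Big(1+\frac{t_k}R\Big)\|u^k\|,$$
so that $\|u^k\|\le2^{-k}\exp\big(\sum_jt_j/R\big)\|u^0\|$.

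ii) By (i), $a^k\to\bar a$ strongly and $\lambda_k\to\infty$. Since $x^k=J_{\lambda_k}(a^k)$, Lemma 1(iv) applies.

iii) By (7) and $d_k\le R+\|x^k-x^*\|$, we have $d_l\le R+s$. By Lemma 1(ii), $\|x^l-x^*\|^2\le d_l^2-R^2$. □

A pair $(x,u)\in G(A)$ is determined by the single vector $z=x+u$, since $x=J_1(z)$. The exact version of Algorithm P is therefore memoryless, even for point-to-set $A$. Explicitly, let $\Phi_A(z)=z$ for $z\in S$. For $z\notin S$, let
$$x=J_1(z),\quad\lambda=\frac R{\|z-x\|},\quad a=x+\lambda(z-x),\quad y=J_{2\lambda}(a),\quad\Phi_A(z)=y+\frac{a-y}{2\lambda}.$$

**Corollary 1.** *Let $A$ be maximal monotone with $S\neq\emptyset$. The map $\Phi_A$ is continuous, its construction commutes with rigid motions, and $\{\Phi_A^k(z)\}$ converges strongly to a point of $S$ for every $z\in\mathcal H$. Every $x^*\in S$ is stable: with $\sigma=\|z-x^*\|$,*
$$\|\Phi_A^k(z)-x^*\|\le\sigma+\sqrt{\sigma^2+2R\sigma}\qquad\forall\,k.\tag{8}$$

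*Proof.* Take $z\notin S$. Then $\Phi_A^k(z)=x^k+u^k$, where $(x^k,u^k)$ is generated by Algorithm P with $\mu_k=2\lambda_k$ and $e^k=0$. Convergence follows from Theorem 1.

Lemma 1(iii) shows that $\|u^k\|$ is nonincreasing, and Lemma 1(ii) gives $\|x^0-x^*\|\le\sigma$ and $\|u^0\|\le\sigma$. So (8) follows from Theorem 1(iii). Continuity holds outside $S$ by Lemma 1(i), and on $S$ by (8). Finally, each formula defining $\Phi_A$ commutes with rigid motions. □

### 3.2 The method in continuous time

The same argument applies to the Levenberg–Marquardt flow
$$\Big(T'(x)+\frac{\|T(x)\|}R\,I\Big)\dot x=-T(x).\tag{9}$$
The conclusion below is false for the gradient flow in general, by [3].

**Theorem 2.** *Let $T:\mathcal H\to\mathcal H$ be monotone and Fréchet differentiable, with $T'$ locally Lipschitz and $T^{-1}(0)\ne\emptyset$. If $T(x(0))\ne0$, then (9) has a unique solution on $[0,\infty)$. It converges strongly to a zero of $T$, and $\|T(x(t))\|=O(e^{-t})$.*

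*Proof.* Write $u=T(x)$, $r=\|u\|$, $n=u/r$, $\lambda=R/r$ and $\theta=-\langle n,\dot x\rangle$. Since $T'(x)$ is monotone, the operator in (9) has an inverse of norm at most $\lambda$. So (9) defines a locally Lipschitz vector field on $\{T\ne0\}$, with $\|\dot x\|\le R$.

The equation reads $\dot x+\lambda\dot u=-Rn$. Its inner product with $\dot x$ gives $\theta\ge0$, and its inner product with $n$ gives
$$\dot r/r=\theta/R-1.\tag{10}$$
Thus $r(t)\ge r(0)e^{-t}$. Since the speed is bounded, the solution is global.

Let $a=x+\lambda u$. By (10), $\dot\lambda u=(R-\theta)n$, and hence $\dot a=-\theta n$. For a zero $x^*$ of $T$,
$$\frac d{dt}\,\frac12\|a-x^*\|^2=-\theta\,\langle n,a-x^*\rangle\le-R\theta.$$
Therefore $\int_0^\infty\theta\,dt<\infty$. It follows that $a(t)$ converges strongly and, by (10), that $r(t)=O(e^{-t})$. Now apply Lemma 1(iv), with $A=T$, to $x(t)=J_{\lambda(t)}(a(t))$. □

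## 4 An extragradient method with strong convergence and no memory

In this section, $T:\mathcal H\to\mathcal H$ is monotone and continuous, $A=T+N_C$ and $S=S(T,C)\ne\emptyset$.

Three things are needed to make Algorithm P direct and memoryless. The pair $(x^k,u^k)$ must be recovered from one vector without a resolvent. Equation (3) must be achieved with finitely many evaluations. Finally, the errors must be summable although the method does not know $k$. We start with the inner loop.

**Procedure E$(x,a,\mu,\delta)$**

Define $F(y):=\mu T(y)+y-a$, and set $p^0:=x\in C$ and $\gamma_{-1}:=1$. For $j=0,1,\dots$, perform the following two steps.

**Test.** Compute
$$w:=p^j-F(p^j),\qquad y:=P_C(w),\qquad e:=F(y)+w-y.\tag{11}$$
If $\|e\|\le\delta$, stop and return
$$z:=y+\frac{w-y}\mu,\qquad v:=T(y)+z-y.\tag{12}$$

**Extragradient step.** Let $\gamma_j$ be the largest $\gamma\in\{\gamma_{j-1},\gamma_{j-1}/2,\gamma_{j-1}/4,\dots\}$ for which $q=P_C(p^j-\gamma F(p^j))$ satisfies
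$$\gamma\|F(p^j)-F(q)\|\le\tfrac12\|p^j-q\|.\tag{13}$$
Call this point $q^j$, and set $p^{j+1}:=P_C(p^j-\gamma_jF(q^j))$.

The method itself has the single parameter $R>0$.

**Algorithm D**

**Initialization step.** Choose $z^0\in\mathcal H$.

**Iterative step.** From $z^k$, compute
$$x^k:=P_C(z^k),\qquad u^k:=T(x^k)+z^k-x^k,\qquad r_k:=\|u^k\|.\tag{14}$$
If $r_k=0$, set $z^{k+1}:=z^k$. Otherwise define $\lambda_k$ and $a^k$ by (2), and let
$$\delta_k:=\frac{R\,r_k}{(1+r_k)^2}.$$
Run Procedure E$(x^k,a^k,\mu,\delta_k)$ for $\mu=2\lambda_k,4\lambda_k,8\lambda_k,\dots$, until its output $(z,v)$ satisfies $\|v\|\le r_k/2$. Set $z^{k+1}:=z$.

### 4.1 Convergence analysis of Algorithm D

We begin by showing that the inner loop is finite. We do not assume that $T$ is uniformly continuous, or even bounded, on bounded sets.

**Proposition 2.** *For all $x\in C$, $a\in\mathcal H$ and $\mu,\delta>0$, Procedure E stops after finitely many evaluations. Its output satisfies*
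$$P_C(z)=y,\qquad v\in A(y),\qquad y+\mu v=a+e,\qquad\|e\|\le\delta.\tag{15}$$

*Proof.* Since $w-y\in N_C(y)$, the relations (15) follow from (11), (12) and Lemma 2(i).

The operator $F$ is strongly monotone with modulus $1$, and $\bar y=J_\mu(a)$ is the only solution of VIP$(F,C)$. Thus the continuous function $\kappa(p):=\|p-P_C(p-F(p))\|$ vanishes only at $\bar y$. If a trial $\gamma\le1$ violates (13), Lemma 2(iii) gives
$$\|F(p^j)-F(q)\|>\tfrac12\kappa(p^j).\tag{16}$$
As $\gamma\to0$ we have $q\to p^j$, so the search ends when $p^j\ne\bar y$. When $p^j=\bar y$, we have $e=0$ and the procedure has already stopped.

Suppose that the procedure never stops. We will prove that $p^j\to\bar y$. Then $y\to\bar y$ and
$$e=F(y)-F(p^j)+p^j-y\to0$$
in (11), which is a contradiction.

Omit the index $j$ and write $p^+=p^{j+1}$. By Lemma 2(i),
$$\begin{aligned}
\|p^+-\bar y\|^2&\le\|p-\bar y\|^2-\|p-p^+\|^2-2\gamma\langle F(q),p^+-\bar y\rangle\\
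&=\|p-\bar y\|^2-\|p-q\|^2-\|q-p^+\|^2-2\gamma\langle F(q),q-\bar y\rangle\\
&\quad+2\langle p-\gamma F(q)-q,\,p^+-q\rangle.
\end{aligned}$$
We have $\langle p-\gamma F(p)-q,p^+-q\rangle\le0$. So, by (13), the last term is at most
$$\|p-q\|\,\|p^+-q\|\le\tfrac14\|p-q\|^2+\|p^+-q\|^2.$$
Put $g_j:=\langle F(q^j),q^j-\bar y\rangle$. We obtain
$$\|p^{j+1}-\bar y\|^2\le\|p^j-\bar y\|^2-\tfrac34\|p^j-q^j\|^2-2\gamma_jg_j.\tag{17}$$
Since $\bar y$ solves VIP$(F,C)$, strong monotonicity gives $g_j\ge\|q^j-\bar y\|^2$. Using also $\gamma_j\le1$, we get
$$\|p^{j+1}-\bar y\|^2\le\big(1-\tfrac38\gamma_j\big)\|p^j-\bar y\|^2.\tag{18}$$
There are two possibilities.

**Case 1.** $\sum_j\gamma_j=\infty$. Then $p^j\to\bar y$ by (18).

**Case 2.** $\sum_j\gamma_j<\infty$. By (17), $\{q^j\}$ is bounded and $\sum_j\gamma_jg_j<\infty$. By continuity, there exist $\eta,M>0$ such that $\|F(\bar y+h)\|\le M$ whenever $\|h\|\le\eta$. For such $h$, monotonicity between $q^j$ and $\bar y+h$ gives
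$$\langle F(q^j),h\rangle\le g_j+M(\|q^j-\bar y\|+\eta).$$
Taking the supremum over $h$, we find $\eta\|F(q^j)\|\le g_j+M'$ for some constant $M'$. Hence
$$\sum_j\|p^{j+1}-p^j\|\le\sum_j\gamma_j\|F(q^j)\|<\infty,$$
and $\{p^j\}$ converges strongly to some $\bar p\in C$.

Because $\gamma_j\to0$, the trial $2\gamma_j$ is rejected for infinitely many $j$, and the corresponding trial points also converge to $\bar p$. Taking limits in (16) along these indices yields $\kappa(\bar p)=0$. Thus $\bar p=\bar y$. □

**Proposition 3.** *Assume $r_0>0$. Every iteration of Algorithm D is finite, and $\{(x^k,u^k)\}$ is a sequence of Algorithm P with $\|e^k\|\le\delta_k$. Moreover,*
$$r_{k+1}\le\frac{r_k}2,\qquad\sum_{j\ge k}\delta_j\le R\min\{4,2r_k\}.\tag{19}$$

*Proof.* By (14) and Lemma 2(i), $u^k\in A(x^k)$. By (15) and Lemma 1(ii), the output for a given $\mu$ satisfies
$$\mu\|v\|\le\operatorname{dist}(a^k,S)+\delta_k.\tag{20}$$
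So some value $\mu=\mu_k$ is accepted. By (12) and (15), the next application of (14) returns $x^{k+1}=y$ and $u^{k+1}=v$. Thus (3) holds with $\|e^k\|\le\delta_k\le R/4$. The acceptance test and Proposition 1 give $0<r_{k+1}\le r_k/2$.

Finally, $\delta_j\le R\min\{r_j,1/r_j\}$. The residuals are at least halved at each step, so $\sum_{j\ge k}r_j\le2r_k$. For the same reason, the sum of the $r_j$ with $r_j\le1$ is at most $2$, and so is the sum of the $1/r_j$ with $r_j>1$. This proves (19). □

The main result follows.

**Theorem 3.** *Let $T:\mathcal H\to\mathcal H$ be monotone and continuous, assume $S(T,C)\ne\emptyset$, and let $R>0$. Algorithm D is memoryless, direct and invariant. For every $z^0\in\mathcal H$ there exists $\bar x\in S(T,C)$ such that*
$$x^k\to\bar x\qquad\text{and}\qquad z^k\to\bar x-T(\bar x)$$
*strongly. In addition, for all $x^*\in S(T,C)$ and $l\ge k$,*
$$\|x^l-x^*\|^2\le s^2+2Rs,\qquad\text{where}\quad s=\|x^k-x^*\|+4Rr_k.$$

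*Proof.* Every quantity in the iterative step is computed from $z^k$ alone, and by Proposition 3 this takes finitely many evaluations.

Under a rigid motion $U(x)=Qx+b$, the points $z,x,a,p,q,w,y$ are mapped by $U$. The vectors $u,v,e$ and the values of $F$ are mapped by $Q$, and all scalars are unchanged. Hence the method is invariant.

If $r_0=0$, then $x^0\in S(T,C)$ and the sequences are constant. Otherwise, Proposition 3 allows us to apply Theorem 1, which gives the convergence of $\{x^k\}$ and, with (19), the last estimate. Since $z^k=x^k+u^k-T(x^k)$ and $u^k\to0$, the convergence of $\{z^k\}$ follows from the continuity of $T$. □

### 4.2 The number of evaluations

In the $L$-Lipschitz case, deterministic methods need, in the worst case, on the order of $L\operatorname{dist}(x^0,S)/\varepsilon$ evaluations to reach a residual $\varepsilon$, even without constraints [22]. Algorithm D, which knows neither $L$ nor this distance, matches the order in $\varepsilon$ up to a logarithm.

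**Theorem 4.** *In the setting of Theorem 3, assume also that $T$ is $L$-Lipschitz on $C$, with $L>0$. There is an absolute constant $c$ such that, for all sufficiently small $\varepsilon>0$, Algorithm D finds $u^k\in T(x^k)+N_C(x^k)$ with $\|u^k\|\le\varepsilon$ after at most*
$$c\,\frac{L\,(\operatorname{dist}(x^0,S)+R)}\varepsilon\,\log\frac1\varepsilon$$
*evaluations of $T$ and $P_C$.*

*Proof.* Assume $r_0>0$. Let $x^*=P_S(x^0)$ and $B=\operatorname{dist}(x^0,S)+9R$. By (7) and (19), $\|a^k-x^*\|+\delta_k\le B$ for all $k$. By (20), every $\mu$ tried at iteration $k$ is at most $4B/r_k$. Consequently there are at most $\log_2(4B/R)$ such values, and their sum is at most $8B/r_k$.

Fix one of them and let $K=1+\mu L$, a Lipschitz constant for $F$ on $C$. Condition (13) holds when $\gamma\le1/(2K)$. So $\gamma_j\ge1/(4K)$, and at most $\log_2(4K)$ trials are rejected during the whole procedure.

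By Lemma 1(ii), both $x^k$ and $\bar y$ are within distance $B$ of $x^*$. From (11) and (18),
$$\|e\|\le(1+K)(2+K)\|p^j-\bar y\|\le12K^2B\exp\Big(-\frac{3j}{64K}\Big).$$
Hence the procedure uses $O\big(K\log(12K^2B/\delta_k)\big)$ evaluations, with an absolute constant.

For $\varepsilon<r_k\le r_0$, this logarithm is at most $3\log(1/\varepsilon)+O(1)$ as $\varepsilon\to0$. By (19), there are $O(\log(1/\varepsilon))$ indices with $r_k>\varepsilon$, and the sum of $1/r_k$ over them is at most $2/\varepsilon$. Summing over $\mu$ and $k$, the total is at most an absolute constant times $LB\varepsilon^{-1}\log(1/\varepsilon)$, plus terms of lower order. □

## 5 Two limits of memoryless methods

The method of [7] converges to the solution closest to the initial iterate. In contrast with strong convergence, this property does require memory, already in the plane.

**Theorem 5.** *Consider the problems with $C=\mathcal H=\mathbb R^2$ and $T=\nabla f$, where $f$ is convex, has a minimizer, and has a $1$-Lipschitz gradient. No memoryless direct method, invariant or not, satisfies $\Phi^k(x)\to P_{S(T,C)}(x)$ for all these problems and all $x$.*

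*Proof.* Suppose that such a method exists. The orbits of $x$ and $\Phi(x)$ have the same limit, so
$$P_{S(T,C)}(\Phi(x))=P_{S(T,C)}(x).\tag{21}$$

For a convex $g:\mathbb R^2\to\mathbb R$, let $T_g=I-(I+\partial g)^{-1}$ be the gradient of its Moreau envelope [5]. This operator is $1$-Lipschitz, its zeros are the minimizers of $g$, and $T_g(y)=v$ if and only if $v\in\partial g(y-v)$.

Write $\sigma_+=\max\{\sigma,0\}$. Take $g(y)=\frac12((y_1)_+)^2$ and $x=(1,0)$, and perform one iteration with $T_g$. By (21), $\Phi(x)=(s,0)$ for some $s$. We have $s\ne1$, since $x$ is not a solution and so cannot be fixed.

Let $y^1,\dots,y^m$ be the points where $T_g$ was evaluated, and put $p^i=y^i-T_g(y^i)$. Then $T_g(y^i)=(t_i,0)$, where $t_i=(p_1^i)_+$. Let $t$ be the minimum of $1$ and the positive $t_i$. For $\tau>0$, define
$$h(y)=\max\Big\{0,\ \max_i\big(t_iy_1-\tfrac12t_i^2\big),\ \tau\big(y_1+\tau y_2-\tfrac t4\big)\Big\}.$$
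If $\tau$ is small, the $i$-th affine function attains this maximum at $p^i$, for every $i$. So $(t_i,0)\in\partial h(p^i)$, that is, $T_h(y^i)=T_g(y^i)$. Hence the method also maps $x$ to $(s,0)$ when it is applied to $T_h$.

The minimizers of $h$ are the points of the half-plane $W=\{y:y_1+\tau y_2\le t/4\}$ which satisfy $y_1\le t_i/2$ for all positive $t_i$. For $\sigma\in\{1,s\}$,
$$P_W(\sigma,0)=(\sigma,0)-\frac{(\sigma-t/4)_+}{1+\tau^2}\,(1,\tau).$$
For small $\tau$, the first coordinate of this point is at most $t/2$. It is then also the projection of $(\sigma,0)$ onto the minimizers of $h$. Its second coordinate takes different values for $\sigma=1$ and $\sigma=s$, contradicting (21). □

It is observed in [7] that Korpelevich-type methods are ill-suited to point-to-set operators given by an oracle, which returns one element of $T(y)$ for each $y$. For invariant memoryless methods this is a real obstruction, already on the line. In particular, Theorem 3 does not extend to all maximal monotone operators with full domain.

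**Theorem 6.** *Let $C=\mathcal H=\mathbb R$. Consider a deterministic memoryless method which commutes with translations and completes each iteration, from every point and for every oracle, with finitely many oracle calls. Then, for $T=\partial|\cdot|$, there are an oracle and a starting point for which the method does not converge to the solution $0$.*

*Proof.* Let $o_\theta(y)=1$ for $y\ge\theta$ and $o_\theta(y)=-1$ otherwise. This is an oracle for $\partial|\cdot-\theta|$. Let $\tilde o$ agree with $o_0$, except that $\tilde o(0)=-1$.

Perform one iteration from $0$ with $o_0$ and one with $\tilde o$, and call the results $d_+$ and $d_-$. Take $\delta>0$ smaller than the absolute value of every nonzero point queried in these two iterations.

For $\theta\in(-\delta,0]$, the oracle $o_\theta$ gives the same answers as $o_0$ in the first of them. For $\theta\in(0,\delta)$, it gives the same answers as $\tilde o$ in the second. Translating by $-\theta$, we see that the map associated with $o_0$ satisfies
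$$\Phi(x)=x+d_+\ \text{ on }[0,\delta),\qquad\Phi(x)=x+d_-\ \text{ on }(-\delta,0).$$
If $d_+$ or $d_-$ vanishes, then $\Phi$ has a nonzero fixed point. Otherwise, every step taken from $(-\delta,\delta)$ has length at least $\min\{|d_+|,|d_-|\}>0$, and no orbit converges to $0$. □

## References

[1] Attouch, H., Redont, P., Svaiter, B.F. Global convergence of a closed-loop regularized Newton method for solving monotone inclusions in Hilbert spaces. *Journal of Optimization Theory and Applications* **157** (2013) 624–650.

[2] Attouch, H., Svaiter, B.F. A continuous dynamical Newton-like approach to solving monotone inclusions. *SIAM Journal on Control and Optimization* **49** (2011) 574–598.

[3] Baillon, J.-B. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *Journal of Functional Analysis* **28** (1978) 369–376.

[4] Bauschke, H.H., Combettes, P.L. A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. *Mathematics of Operations Research* **26** (2001) 248–264.

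[5] Bauschke, H.H., Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition. Springer (2017).

[6] Bauschke, H.H., Tung, T.T. A family of alternating projection examples whose Cesàro means fail to converge strongly. arXiv:2611.14829 (2026).

[7] Bello Cruz, J.Y., Iusem, A.N. A strongly convergent direct method for monotone variational inequalities in Hilbert spaces. *Numerical Functional Analysis and Optimization* **30** (2009) 23–36.

[8] Browder, F.E. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. *Archive for Rational Mechanics and Analysis* **24** (1967) 82–90.

[9] Bùi, M.N., Luo, H., Wang, X. The Douglas–Rachford algorithm for normal cones converges only weakly. arXiv:2610.26147 (2026).

[10] Genel, A., Lindenstrauss, J. An example concerning fixed points. *Israel Journal of Mathematics* **22** (1975) 81–86.

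[11] Güler, O. On the convergence of the proximal point algorithm for convex minimization. *SIAM Journal on Control and Optimization* **29** (1991) 403–419.

[12] Halpern, B. Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society* **73** (1967) 957–961.

[13] Haugazeau, Y. *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*. Thesis, Université de Paris (1968).

[14] Hundal, H.S. An alternating projection that does not converge in norm. *Nonlinear Analysis* **57** (2004) 35–61.

[15] Khobotov, E.N. Modification of the extra-gradient method for solving variational inequalities and certain optimization problems. *USSR Computational Mathematics and Mathematical Physics* **27** (1987) 120–127.

[16] Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody* **12** (1976) 747–756.

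[17] Polyak, R.A. Regularized Newton method for unconstrained convex optimization. *Mathematical Programming* **120** (2009) 125–145.

[18] Robinson, S.M. Normal maps induced by linear transformations. *Mathematics of Operations Research* **17** (1992) 691–714.

[19] Rockafellar, R.T. On the maximality of sums of nonlinear monotone operators. *Transactions of the American Mathematical Society* **149** (1970) 75–88.

[20] Rockafellar, R.T. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization* **14** (1976) 877–898.

[21] Solodov, M.V., Svaiter, B.F. Forcing strong convergence of proximal point iterations in a Hilbert space. *Mathematical Programming* **87** (2000) 189–202.

[22] Yoon, T., Ryu, E.K. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *Proceedings of the 38th International Conference on Machine Learning* (2021).

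[23] FISTA converges only weakly. Preprint, arXiv:2612.10287 (2026).
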